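# Baseline Performance Guarantees from Sublinear Data: An Exponentially Small Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far logged trajectories of a baseline policy can repair an inaccurate simulator of a Markov decision process (MDP), when there are fewer trajectories than state-action pairs. The task is to return a policy that is no worse than the baseline in the real environment, and that loses at most a margin $\varepsilon$ against the policy proposed by the simulator. Let $N$ be the number of pairs, let $\eta$ bound the relative error of the transition probabilities, and put $\chi=\eta/\sqrt{1-\gamma}$. For small $\chi$, bounded coverage and long horizons, we show that the best margin attainable from $N^{1-\Omega(1)}$ trajectories is $\exp(-\Theta(1/\chi))$. An explicit algorithm reaches this floor. No procedure gets below it with $N^\alpha$ trajectories for any $\alpha<1$, although every positive margin is attainable once $\alpha>1$.

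## 1 Introduction

In this paper, we ask how small an improvement over a baseline policy can be secured with an imperfect simulator. Chow and Ghavamzadeh [1] proposed to maximize the simulated return under the constraint that the real return is at least that of the baseline. They enforce the constraint by subtracting a penalty proportional to the simulator error, so smaller improvements are lost. In recommendation, marketing and clinical applications one also holds real trajectories of the baseline, but often far fewer than there are states. We determine how much of the penalty such data can remove.

We make three assumptions. As in [1], the real environment is an MDP with known rewards and known baseline return. An error bound is also known, but we take it to be relative, which is stronger than the $\ell_1$ bound of [1]. Section 3 explains why an $\ell_1$ bound is not enough. Finally, the baseline covers the proposed policy in the simulator.

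With returns normalized to $[0,1]$, the penalty of [1] is below $\varepsilon$ when $\eta\lesssim(1-\gamma)\varepsilon$. We prove that, with polynomially sublinear data, the threshold is

$$\eta\asymp\frac{\sqrt{1-\gamma}}{\log(1/\varepsilon)}.$$

Below it, margin $\varepsilon$ is attainable from $N^{1-\Omega(1)}$ trajectories. Above it, $N^{1-o(1)}$ trajectories are necessary. Intuitively, a logged transition must be reweighted by the real visiting frequency of the baseline. This frequency compounds many small errors, and sublinear data reveal only finitely many of its moments. Our construction is motivated by the fact that a lognormal law is not determined by its moments [2].

Several lines of work are related. Robust baseline regret [3] has a worst-case loss linear in the simulator error. Baseline bootstrapping [4] changes the policy only at frequently observed pairs. Doubly robust evaluation [5] has a second-order bias. The closest work to our algorithm is that of Shi et al. [6], who iterate the debiasing step in the spirit of higher-order influence functions [7]. Our estimator is a sample-split version of that iteration with all nuisance functions computed in the simulator; see also operator splitting [8]. Our contribution on this side is a bias bound that depends on the horizon only through $\chi$, with a variance bound valid for sublinear samples.

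The sample sizes $N^{1-1/k}$ below also occur in the work of Kong and Valiant [9] on linear regression. There, every fixed accuracy is attainable from polynomially sublinear data. Our main result is that this fails for baseline trajectories, even though the error of each transition tends to zero. Near-linear lower bounds without a simulator are known for treatment effects [10]. We borrow the principle of matching low-order collision statistics from [11], and the idea of making whole trajectories uninformative from [12]. To our knowledge, the floor and the recursive construction behind it are new.

Sections 2 and 3 give the notation and the problem. Section 4 derives a sufficient condition for feasibility, and Section 5 turns it into an algorithm. Section 6 constructs the hard MDP. The main theorem is in Section 7, and Section 8 concludes.

## 2 Preliminaries

The state and action spaces $\mathcal X,\mathcal A$ are finite, with at most $N$ pairs $z=(x,a)$. The initial state $x^0$, the reward $r(z)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. Put $H=1/(1-\gamma)$, and let $\tau$ be an independent time with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. For a kernel $P$ and a policy $\mu$, the visiting distribution and normalized return are

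$$d^\mu_P(z)=\mathbb P(z_\tau=z),\qquad J_P(\mu)=\mathbb E\,r(z_\tau).$$

The simulator $\widehat P$ is known. The real kernel $P$ is unknown and satisfies

$$|P(y|z)-\widehat P(y|z)|\le\eta\,\widehat P(y|z)\quad\text{for all }z,y. \tag{1}$$

We write $\chi=\eta\sqrt H$. The stationary baseline $\mu_B$ and its real return $M_B=J_P(\mu_B)$ are known. A stationary policy $\mu$ is *$C$-covered* if $d^\mu_{\widehat P}\le C\,d^{\mu_B}_{\widehat P}$. This can be checked in the simulator, and it forces $C\ge1$.

Consider a simulated trajectory of any policy, with filtration $\mathcal F_t=\sigma(z_0,\dots,z_t)$. For an adapted process $X$, put $\|X\|_p=(\mathbb E|X_\tau|^p)^{1/p}$. The variables

$$\xi_t=\frac{P(x_{t+1}|z_t)}{\widehat P(x_{t+1}|z_t)}-1$$

satisfy $|\xi_t|\le\eta$ and $\mathbb E[\xi_t|\mathcal F_t]=0$. The likelihood ratio of the real trajectory to the simulated one is $L_t=\prod_{s<t}(1+\xi_s)$.

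**Lemma 1.** *Let $p\ge2$, let $X$ be adapted, and put $S_t=\sum_{s<t}X_s\xi_s$. Then $\|S\|_p\le2p\chi\|X\|_p$. Moreover, if $p\chi\le1/4$, then $\|L-1\|_p\le4p\chi$.*

*Proof.* By Fatou's lemma and scaling, we may assume that $X_t=0$ for large $t$ and $\|X\|_p=1$. Then $h=\|S\|_p$ is finite. Taylor's formula, whose linear term has mean zero, and Hölder's inequality give

$$
\begin{aligned}
h^p&=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[|S_{t+1}|^p-|S_t|^p\big]\\
&\le\frac{p^2\eta^2H}{2}\,\mathbb E\big[X_\tau^2(|S_\tau|+\eta|X_\tau|)^{p-2}\big]\le\frac{p^2\chi^2}{2}(h+\eta)^{p-2}.
\end{aligned}
$$

If $h>2p\chi$, then $h>2p\eta$ and $(h+\eta)^{p-2}\le2h^{p-2}$. This gives $h\le p\chi$, a contradiction.

For the second claim, note that $L_t-1=\sum_{s<t}L_s\xi_s$. So $h_T=\|L_{\cdot\wedge T}-1\|_p$ satisfies $h_T\le2p\chi(1+h_T)$, and hence $h_T\le4p\chi$. Now let $T\to\infty$. ∎

In particular, for $\chi\le1/8$ and every policy $\mu$,

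$$|J_P(\mu)-J_{\widehat P}(\mu)|\le8\chi,\qquad \|L\|_2\le2. \tag{2}$$

## 3 Problem Formulation

The problem of [1] is to maximize $J_{\widehat P}(\mu)$ subject to $J_P(\mu)\ge M_B$. Let $\mu$ be a $C$-covered candidate, for instance a simulated optimal policy. A *procedure* receives all known quantities and $n$ independent infinite trajectories of $\mu_B$ under $P$. It returns a policy $\widehat\mu$, which may be randomized and history dependent. The procedure has *margin* $\varepsilon$ if, for every $P$ satisfying (1), with probability at least $2/3$,

$$J_P(\widehat\mu)\ge\max\{M_B,\;J_P(\mu)-\varepsilon\}. \tag{3}$$

The first requirement is the baseline guarantee. The second bounds the sub-optimality.

Fix $C\ge16$ and any sequence of horizons with

$$H_N/\log N\to\infty,\qquad H_N=N^{o(1)}.$$

An *instance of size $N$* consists of a simulator with at most $N$ pairs, a baseline and a $C$-covered candidate, with $H=H_N$ and $\eta=\chi/\sqrt{H_N}$. The *critical margin* $\varepsilon^*(\alpha,\chi)$ is the infimum of those $\varepsilon$ such that, for all large $N$, every instance of size $N$ has a procedure with margin $\varepsilon$ and $n\le N^\alpha$. Our bounds do not depend on the choice of $H_N$.

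An $\ell_1$ bound $\eta$ in place of (1) would not suffice. Suppose that the simulator stays at $x^0$ forever, while the real kernel moves with probability $\eta/2$ per step to a state $x^1$. At $x^1$ the candidate uses an action that the baseline never takes. This action is a self-loop in the simulator, but in reality it moves with probability $\eta/2$ to an absorbing state, of reward either $0$ or $1$. All other rewards are $1/2$. The candidate then gains or loses an amount of order $\min(1,\eta H)^2$, and no amount of baseline data reveals which.

## 4 A Higher-Order Condition for Feasibility

Fix a $C$-covered policy $\mu$, an integer $k\ge1$ with $k\chi\le1/8$, and a tolerance $\zeta\in(0,1]$. Write $\widehat d=d^\mu_{\widehat P}$ and $\widehat d_B=d^{\mu_B}_{\widehat P}$, viewed as row vectors. Put

$$\bar N=16CH^2N/\zeta^2.$$

Call a pair *heavy* if $\widehat d_B(z)\ge1/\bar N$, and *light* otherwise. Let $P'$ equal $P$ on heavy pairs and $\widehat P$ on light pairs. Define

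$$w(z)=\begin{cases}d_P^{\mu_B}(z)/\widehat d_B(z)&\text{if $z$ is heavy},\\1&\text{if $z$ is light},\end{cases}\qquad u=1-w.$$

Let $\widehat K(z,(x',a'))=\widehat P(x'|z)\mu(a'|x')$, and define $K'$ from $P'$ in the same way. Put

$$G=(I-\gamma\widehat K)^{-1},\qquad U=\operatorname{diag}(u),\qquad F=\gamma\operatorname{diag}(w)(K'-\widehat K)G.$$

Both $U$ and $F$ are affine in the law of one logged transition. We approximate the real return by

$$Q_k=\widehat d\,r+\sum_{j=1}^k v_{j-1}Fr,\qquad v_j=\widehat d\,(U+F)^j.$$

**Lemma 2.** *Let $\beta_k=8\chi\sqrt C\,(16k\chi)^k$. Then*

$$|J_P(\mu)-Q_k|\le\beta_k+\zeta/2.$$

*Furthermore, $\sum_z\widehat d(z)u(z)^{2k}\le C$, and for every heavy $z$ and $0\le j\le k$,*

$$|u(z)|\le\bar N^{1/k},\qquad |v_j(z)|\le2^jC\bar N^{j/k}\,\widehat d_B(z). \tag{4}$$

*Proof.* The trajectories of $\mu$ under $P$ and $P'$ can be coupled until they visit a light pair. By (2) and the Cauchy–Schwarz inequality,

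$$|J_P(\mu)-J_{P'}(\mu)|\le H\,d_P^\mu(\text{light})\le2H\sqrt{CN/\bar N}=\zeta/2. \tag{5}$$

Along a simulated baseline trajectory, $w(z)=\mathbb E[L_\tau|z_\tau=z]$ for heavy $z$. Jensen's inequality and Lemma 1 give

$$\sum_z\widehat d_B(z)u(z)^{2k}\le(8k\chi)^{2k}\le1. \tag{6}$$

This proves both claims about $u$.

From now on, the trajectory is a simulated trajectory of $\mu$, and $\xi,L$ refer to $P'$, which also satisfies (1). Write $u_t=u(z_t)$. By (6) and coverage,

$$\|u\|_{2k}\le\kappa:=8k\chi\,C^{1/(2k)}.$$

Define $Y^{(0)}=W^{(0)}=1$ and, for $j\ge1$,

$$Y_t^{(j)}=\sum_{s<t}(1-u_s)W_s^{(j-1)}\xi_s,\qquad W_t^{(j)}=Y_t^{(j)}+u_tW_t^{(j-1)}.$$

For $t>s$, the conditional expectation of $(1-u_s)\xi_s\mathbf 1\{z_t=z\}$ given $\mathcal F_s$ is the $(z_s,z)$ entry of $\operatorname{diag}(w)(K'-\widehat K)\widehat K^{t-s-1}$. Summing over $s<t$ with weights $(1-\gamma)\gamma^t$, induction on $j$ yields

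$$\mathbb E\big[Y^{(j)}_\tau\mathbf 1\{z_\tau=z\}\big]=(v_{j-1}F)(z),\qquad \mathbb E\big[W^{(j)}_\tau\mathbf 1\{z_\tau=z\}\big]=v_j(z). \tag{7}$$

Thus $Q_k=\mathbb E[r(z_\tau)Z_\tau]$, where $Z=\sum_{j=0}^kY^{(j)}$.

Next we show that

$$\|W^{(j)}\|_{2k/j}\le(2\kappa)^j\qquad(0\le j\le k), \tag{8}$$

where $j=0$ refers to the supremum norm and is immediate. If (8) holds for $j-1$, then Lemma 1 and Hölder's inequality give

$$\|Y^{(j)}\|_{2k/j}\le4k\chi(1+\kappa)(2\kappa)^{j-1}\le\kappa(2\kappa)^{j-1},$$

because $4k\chi\le\min(\kappa,1)/2$. The same bound holds for $uW^{(j-1)}$, which proves (8).

By (7), (8) and Hölder's inequality, $|v_j(z)|\le(2\kappa)^j\widehat d(z)^{1-j/(2k)}$. Since $\kappa\le C^{1/(2k)}$ and $\widehat d\le C\widehat d_B$, this completes the proof of (4).

Finally, summing the definition of $W^{(j)}$ over $j$ gives

$$(1-u_t)\sum_{j=0}^{k-1}W_t^{(j)}=Z_t-W_t^{(k)}.$$

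Hence $Z_{t+1}-Z_t=(Z_t-W_t^{(k)})\xi_t$, and the error $D=L-Z$ satisfies

$$D_t=\sum_{s<t}(D_s+W_s^{(k)})\xi_s.$$

The preceding bounds show that $\|D\|_2$ is finite. Lemma 1 gives $\|D\|_2\le4\chi(\|D\|_2+\|W^{(k)}\|_2)$, and therefore

$$|J_{P'}(\mu)-Q_k|\le\|D\|_2\le8\chi(2\kappa)^k=\beta_k.$$

Together with (5), this proves the lemma. ∎

Thus $Q_k-\beta_k-\zeta/2\ge M_B$ guarantees feasibility. If $u$ were zero, the same argument would give the geometric bound $8\chi(4\chi)^k$. The factor $k^k$ in $\beta_k$ comes from not knowing where the baseline goes. Section 6 shows that it cannot be removed.

## 5 Algorithm

A logged transition $(z,y)=(z_\tau,x_{\tau+1})$ has law $d_P^{\mu_B}(z)P(y|z)$. Let $\mu_y$ be the row vector $\mu_y(x',a')=\mathbf 1\{x'=y\}\mu(a'|y)$. For heavy $z$, define two matrices whose only nonzero row is row $z$:

$$R^F(z,\cdot)=\frac{\gamma(\mu_y-\widehat K(z,\cdot))G}{\widehat d_B(z)},\qquad R^U(z,\cdot)=-\frac{\mathbf 1\{\cdot=z\}}{\widehat d_B(z)}.$$

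For light $z$, both matrices are zero. Then $\mathbb ER^F=F$ and $\mathbb ER^U=U-I_h$, where $I_h$ is the diagonal indicator of the heavy pairs.

> **Input:** a finite set $\Pi$ of $C$-covered policies, $k$ and $\zeta$ as above, and $\delta\in(0,1/3]$.
>
> 1. **Sampling.** Put $m=\lceil16C^2(10kH)^{3k}\bar N^{1-1/k}/\zeta^2\rceil$. From each of $km$ trajectories keep one transition, at an independent copy of $\tau$. Split these into $k$ batches of size $m$.
> 2. **Policy evaluation.** For each $\mu\in\Pi$, let $F_i$ and $U_i$ be the averages of $R^F$ and $I_h+R^U$ over batch $i$. Compute
> $$\widetilde Q=\widehat d\,r+\sum_{j=1}^k\widehat d\,(U_1+F_1)\cdots(U_{j-1}+F_{j-1})F_j\,r.$$
> 3. **Repetition.** Repeat steps 1 and 2 on fresh data $O(\log(|\Pi|/\delta))$ times, and let $\widetilde J(\mu)$ be the median.
> 4. **Selection.** A policy *passes* if $\widetilde J(\mu)-\beta_k-\zeta\ge M_B$. Return the passing policy with the largest simulated return, or $\mu_B$ if none passes.

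**Theorem 3 (Guarantee).** *For an absolute constant $c'$, the algorithm uses at most*

$$(c'kH)^{3k+2}\,C^3\zeta^{-4}\,N^{1-1/k}\log(|\Pi|/\delta)$$

*trajectories. With probability at least $1-\delta$, its output satisfies $J_P(\widehat\mu)\ge M_B$, and every $\mu\in\Pi$ with $J_P(\mu)\ge M_B+2\beta_k+2\zeta$ passes. In particular, for a single candidate it has margin $2\beta_k+2\zeta$.*

*Proof.* The batches are independent, so $\mathbb E\widetilde Q=Q_k$. To bound the variance, consider the $j$th product in step 2. Split each factor into its mean and its centered part. This gives orthogonal terms, indexed by the set $A\subseteq\{1,\dots,j\}$ of centered factors.

For nonempty $A$, let $\Xi_A$ be the product with means outside $A$, and with independent single-sample matrices at the positions in $A$. These matrices are $R^U+R^F$, or $R^F$ at position $j$. The term indexed by $A$ is an average of $m^{|A|}$ orthogonal variables. Each is obtained from a copy of $\Xi_A$ by centering in every sample, which is an orthogonal projection. Its second moment is therefore at most

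$$m^{-|A|}\,\mathbb E\Xi_A^2\le m^{-|A|}\,\sup|\Xi_A|\cdot\mathbb E|\Xi_A|. \tag{9}$$

We first bound the supremum. The nonzero row $z$ of a single-sample matrix has $\ell_1$ norm at most $3H/\widehat d_B(z)\le3H\bar N$. By (4), the rows of a mean matrix have $\ell_1$ norm at most $3H\bar N^{1/k}$. The first random matrix is multiplied on the left by some $v_i$, and (4) cancels its denominator $\widehat d_B(z)$. Hence

$$\sup|\Xi_A|\le C(3H)^k\bar N^{|A|-1+(k-|A|)/k}=C(3H)^k\bar N^{|A|(1-1/k)}.$$

For the mean, put $g=1+3w$. Since $P\le2\widehat P$ and $I+\gamma\widehat KG=G$, the expected entrywise absolute value of every factor is at most $\operatorname{diag}(g)G$. Along a simulated trajectory of $\mu$, we get

$$
\begin{aligned}
\mathbb E|\Xi_A|&\le\widehat d\,(\operatorname{diag}(g)G)^j\mathbf 1\le\mathbb E\Big(\sum_{t\le\tau}g(z_t)\Big)^k\\
&\le\mathbb E\Big[(\tau+1)^{k-1}\sum_{t\le\tau}g(z_t)^k\Big]\\
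&\le\mathbb E(\tau+1)^{2k-1}+H\sum_z\widehat d(z)g(z)^{2k}\le2C(7kH)^{2k}.
\end{aligned}
$$

The last step uses $\mathbb E(\tau+1)^q\le q!H^q$ and, by Lemma 2, $\|g\|_{2k}=\|4-3u\|_{2k}\le7C^{1/(2k)}$.

There are $k$ products, each with at most $2^k$ sets $A$, and $m\ge\bar N^{1-1/k}$. So (9) gives

$$\operatorname{Var}\widetilde Q\le k^22^k\cdot2C^2(3H)^k(7kH)^{2k}\frac{\bar N^{1-1/k}}m\le C^2(10kH)^{3k}\frac{\bar N^{1-1/k}}m\le\frac{\zeta^2}{16}.$$

By Chebyshev's inequality and Lemma 2, $|\widetilde Q-J_P(\mu)|\le\beta_k+\zeta$ with probability at least $3/4$. The medians satisfy this bound simultaneously for all $\mu\in\Pi$ with probability at least $1-\delta$. The claims now follow from step 4. ∎

## 6 The Hard MDP

Fix $k\ge1$ and $0<\chi\le1$, and let $N\to\infty$. We hide the sign of the candidate's gain in a tree with $k$ levels. Level $j$ conceals the sign from $j$ trajectories that visit the same tree. For large $j$, this needs a bias of only about $1/j$, which takes about $(j\eta)^{-2}$ steps to accumulate. These durations are summable, so the gain stays bounded away from zero as $k$ grows.

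**Coins.** A *coin of strength* $\theta$ is a nearest-neighbor walk started at $0$ and stopped at $\pm b$, where $b=\lceil\theta/\operatorname{artanh}\eta\rceil$. Its *outcome* $y=\pm1$ is the side on which it stops. A *fair* coin steps up with probability $1/2$. A coin with *sign* $\sigma=\pm1$ steps up with probability $(1+\sigma\eta)/2$.

Put $\theta'=b\operatorname{artanh}\eta\ge\theta$. Under sign $\sigma$, a path with $t$ steps and outcome $y$ has probability

$$2^{-t}(1-\eta^2)^{t/2}\exp(\theta'\sigma y). \tag{10}$$

By reflection, the duration is independent of the outcome, its law does not depend on $\sigma$, and $\mathbb Ey=\sigma\tanh\theta'$. By Wald's identity the mean duration is $b\tanh(\theta')/\eta\le b^2$. A fair coin also has independent outcome and duration, with mean duration $b^2$. Note that $b^2/H\to\theta^2/\chi^2$.

**Trees.** For $j\ge1$, define

$$
(q_j,\theta_j)=\begin{cases}(1,\ \chi)&\text{if }j\chi\le1,\\[2pt] \big(2+\lceil2\log_2(j\chi)\rceil,\ \ln(2q_j)/(2j)\big)&\text{if }j\chi>1,\end{cases}
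\qquad p_j=\big(1+e^{-2j\theta_j'}\big)^{-q_j}.
$$

In both cases $p_j\ge1/2$. In the second case this follows from $e^{-2j\theta_j'}\le1/(2q_j)$.

The tree $\mathcal T_0$ is a single leaf carrying a *label* $\pm1$. In $\mathcal T_j$ one tosses $q_j$ coins of strength $\theta_j$ in succession, with signs $\sigma=(\sigma_1,\dots,\sigma_{q_j})$. The state records their outcomes $y\in\{\pm1\}^{q_j}$, and one then enters child $y$, which is a copy of $\mathcal T_{j-1}$.

For $s=\pm1$, we define a prior $\Lambda_j^s$ on all signs and labels of $\mathcal T_j$. Under $\Lambda_0^s$ the label is $s$. Under $\Lambda_j^s$:

1. Draw $\sigma$ uniformly.
2. Put $s_y=s$ for $y\ne\sigma$. Put $s_\sigma=-s$ with probability $1/(2p_j)$, and $s_\sigma=s$ otherwise.
3. Draw each child $y$ independently from $\Lambda_{j-1}^{s_y}$.

An *observation* is one complete random path from the root to a leaf, together with the label of that leaf.

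**Lemma 4 (Hiding).**

*(i) The joint law of at most $j$ observations of $\mathcal T_j$, independent given the signs and labels, is the same under $\Lambda_j^+$ and $\Lambda_j^-$.*

*(ii) Under $\Lambda_k^s$, a uniformly chosen leaf has mean label $s\prod_{j=1}^k(1-2^{-q_j}/p_j)$.*

*(iii) Negating all labels maps $\Lambda_k^+$ to $\Lambda_k^-$.*

*Proof.* We prove (i) by induction, the case $j=0$ being empty. It suffices to treat exactly $j$ observations. The law of their paths through the top level does not depend on $s$. Condition on these paths.

If the paths do not all enter the same child, every child receives at most $j-1$ observations. Given $\sigma$ and $(s_y)$, the continuations in different children are independent. By induction, their laws do not depend on $(s_y)$.

If all paths enter child $y$, then by (10) the conditional probability that $\sigma=y$ is exactly $p_j$. Hence $s_y=-s$ has conditional probability $p_j/(2p_j)=1/2$. Child $y$ therefore has law $(\Lambda_{j-1}^++\Lambda_{j-1}^-)/2$, whatever the value of $s$. This proves (i).

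For (ii), a uniformly chosen child at level $j$ has $s_y=-s$ with probability $2^{-q_j}/(2p_j)$. Claim (iii) follows by induction from the definition. ∎

**The MDP.** There are two actions, $+$ and $-$. From $x^0$ the process moves to a uniformly random one of $B$ blocks. Each block contains two copies of $\mathcal T_k$. Action $+$ at $x^0$ selects the first copy and action $-$ the second.

Each leaf has a corridor with positions $0,\dots,\ell$, where $\ell=\lceil\ln N\rceil$. The two copies share this corridor. The first copy enters it at position $0$, and the second at position $\ell$. In the corridor, $+$ moves one position up and $-$ moves one position down. Moving down from $0$ leads to a neutral absorbing state, and moving up from $\ell$ leads to a *betting state*.

The action $a=\pm1$ taken at the betting state is recorded in the state, and a final coin of strength $\chi$ is tossed. If its outcome is $y$, the process is absorbed in a state with reward $(1+ay)/2$. All other rewards are $1/2$. Actions have no effect inside coins or at absorbing states.

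In the simulator, every coin is fair. In the real environment, the coins of the first copy remain fair. The signs of the second copy and the leaf labels are drawn from $\Lambda_k^s$, independently across blocks. Each final coin has the label of its leaf as its sign.

The candidate $\mu$ always plays $+$. The baseline plays $+$ with probability $1/2$ at $x^0$ and at betting states, $1/4$ in corridors, and $1$ elsewhere. A block has $O(\sqrt H+\log N)$ states, so we can take $B=N^{1-o(1)}$.

**Lemma 5.** *For large $N$, every such real kernel satisfies (1) and has $M_B=1/2$. The candidate is simulated optimal and $16$-covered. Let $\Delta_N$ be the mean of $J_P(\mu)-1/2$ under $s=+$, and put $K=1+\min(k,\lfloor1/\chi\rfloor)$. For an absolute constant $c>0$,*

$$\liminf_{N\to\infty}\Delta_N\ge(cK\chi)^K.$$

*Proof.* Condition (1) holds by the definition of a signed coin. The baseline bets uniformly, so $M_B=1/2$. In the simulator every policy has return $1/2$.

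We next check coverage. The ratio of visiting probabilities is $2$ at $x^0$ and in the first copy. Let $\rho$ be the simulated discounted probability of entering a given corridor. It is the same for both initial actions, and the candidate visits each pair of this corridor with discounted weight at most $\rho$.

The baseline enters at $\ell$ with weight $\rho/2$. With probability at least $2/3$, it then reaches $0$ before the betting state. This takes $O(\ell)=o(H)$ steps in probability. So it plays $+$ at each position with weight at least $(1-o(1))\rho/12$. It also bets $+$ with weight at least $\gamma\rho/16$, against $\gamma^{\ell+1}\rho$ for the candidate. After the bet the two policies agree. Thus $\mu$ is $16$-covered.

The candidate reaches a uniformly random leaf. Its absorption time $T$ is independent of the leaf, the labels and the final outcome, and

$$\limsup\frac{\mathbb ET}{H}\le1+\sum_{j=1}^k\frac{q_j\theta_j^2}{\chi^2}.$$

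Its gain is $\frac12\mathbb E[\gamma^Ty]$, where $y$ is the final outcome. By Jensen's inequality and Lemma 4(ii),

$$\Delta_N\ge(1-o(1))\frac{\tanh\chi}{2e}\prod_{j=1}^k\phi_j,\qquad \phi_j=\exp\Big(-\frac{q_j\theta_j^2}{\chi^2}\Big)\Big(1-\frac{2^{-q_j}}{p_j}\Big).$$

If $j\chi\le1$, then $\phi_j\ge(1-e^{-2j\chi})/(2e)\ge j\chi/8$. Also $\tanh(\chi)/(2e)\ge\chi/8$. These factors together contribute at least

$$(K-1)!\,(\chi/8)^K\ge(K\chi/44)^K.$$

If $t=j\chi>1$, then $2^{-q_j}/p_j\le1/(2t^2)$ and $q_j\theta_j^2/\chi^2=q_j\ln^2(2q_j)/(4t^2)$. Since $q_j=O(1+\log t)$, we have $\phi_j\ge\exp(-c_0t^{-3/2})$ for an absolute constant $c_0$. Such levels exist only if $K>1/\chi$, and

$$\sum_{j>1/\chi}(j\chi)^{-3/2}\le3/\chi.$$

Their product is thus at least $e^{-3c_0K}$, however large $k$ is. The lemma follows with $c=e^{-3c_0}/44$. ∎

**Theorem 6 (Lower Bound).** *If $\alpha<1-1/(k+1)$, then $\varepsilon^*(\alpha,\chi)\ge(cK\chi)^K$.*

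*Proof.* Let $n\le N^\alpha$. Some block receives more than $k$ trajectories with probability at most $n^{k+1}/B^k=o(1)$. Some trajectory from a first copy reaches a betting state with probability at most $n3^{-\ell}=o(1)$. Both events are independent of the signs and labels.

Outside these events, trajectories through first copies carry no information about the signs and labels. A trajectory through a second copy can be generated from one observation of that tree. By Lemma 4(i), the laws of the data under $s=+$ and $s=-$ are at total variation distance $o(1)$. The value $M_B=1/2$ adds no information.

For any fixed history-dependent policy $\nu$,

$$J_P(\nu)-\tfrac12=\frac1B\sum_{i=1}^Bf_i^\nu(\omega_i),$$

where $\omega_i$ collects the signs and labels of block $i$, and $|f_i^\nu|\le1/2$. Labels affect only the final coin, which is tossed after the last effective decision. So $f_i^\nu$ changes sign when all labels are negated. By Lemma 4(iii), the displayed quantity has prior mean $s\Gamma(\nu)$, where $\Gamma(\nu)$ depends only on $\nu$. In particular $\Gamma(\mu)=\Delta_N$.

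Given the data and the randomness of the procedure, the unvisited blocks are still independent with law $\Lambda_k^s$. Only $n=o(B)$ blocks are visited. Chebyshev's inequality therefore gives

$$J_P(\widehat\mu)-\tfrac12=s\Gamma(\widehat\mu)+o(1),\qquad J_P(\mu)-\tfrac12=s\Delta_N+o(1),$$

where the errors tend to zero in probability.

Suppose that for all large $N$ some procedure has margin $\varepsilon<\Delta:=(cK\chi)^K$. Consider the event $\Gamma(\widehat\mu)>(\Delta-\varepsilon)/2$. Under $s=+$, the second requirement in (3) gives it probability at least $2/3-o(1)$. Under $s=-$, the first requirement gives it probability at most $1/3+o(1)$. The event depends only on the data and the randomness of the procedure, so this contradicts the total variation bound. ∎

## 7 Performance

We now combine Theorems 3 and 6. Define

$$\Psi_k(x)=\min_{j\in\{1,\dots,k+1\}}(jx)^j.$$

**Theorem 7 (Performance).** *There are absolute constants $c,c_1>0$ such that the following holds for all $C\ge16$ and $0<\chi\le1/44$.*

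*(a) The critical margin has a floor that disappears at $\alpha=1$:*

$$
\begin{aligned}
\varepsilon^*(\alpha,\chi)&\ge\exp(-c_1/\chi)&&\text{for every }\alpha<1,\\
\varepsilon^*(\alpha,\chi)&\le\sqrt C\,\exp\big(-1/(44\chi)\big)&&\text{for every }\alpha>1-44\chi,\\
\varepsilon^*(\alpha,\chi)&=0&&\text{for every }\alpha>1.
\end{aligned}
$$

*(b) For every $k\ge1$ and $1-\frac1k<\alpha<1-\frac1{k+1}$,*

$$\Psi_k(c\chi)\le\varepsilon^*(\alpha,\chi)\le\sqrt C\,\Psi_k(16\chi).$$

*Proof.* We begin with (b). The lower bound follows from Theorem 6, since $K\le k+1$. For the upper bound, fix $j\le k+1$. If $16j\chi\ge1$, there is nothing to prove. If $j=1$, return $\mu$ when $J_{\widehat P}(\mu)-8\chi\ge M_B$, and $\mu_B$ otherwise. By (2), this has margin $16\chi$. In the remaining case, apply Theorem 3 with order $j-1$ and an arbitrarily small fixed $\zeta$. It uses at most $N^{1-1/k+o(1)}$ trajectories, and $2\beta_{j-1}\le\sqrt C(16j\chi)^j$.

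For the first line of (a), choose $k$ with $\alpha<1-1/(k+1)$. Apply Theorem 6 and the inequality $(Kx)^K\ge\exp(-1/(ex))$ with $x=c\chi$.

For the second line, apply Theorem 3 with $k=\lfloor1/(44\chi)\rfloor$. Then $1-1/k\le1-44\chi$ and $16k\chi\le1/e$, so

$$2\beta_k\le16\chi\sqrt C\,e^{-k}\le\sqrt C\,e^{-1/(44\chi)}.$$

For the third line, we replay logged transitions, as in [13]. Keep one transition from each trajectory as in Section 5. Let $E$ be the set of pairs with $d_P^{\mu_B}(z)<N^{-(1+\alpha)/2}$, so that $d_P^{\mu_B}(E)\le N^{-(\alpha-1)/2}$. The kernel $\widehat P$ has relative error at most $2\eta$ with respect to $P$. Hence the bound $\|L\|_2\le2$ holds in both directions, and

$$\widehat d_B(E)\le2\sqrt{d_P^{\mu_B}(E)},\qquad d_P^\mu(E)\le2\sqrt{C\,\widehat d_B(E)}=N^{-\Omega(1)}.$$

By Chernoff's bound, with probability $1-o(1)$ every pair outside $E$ occurs $N^{\Omega(1)}$ times in the sample.

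Generate $O(\zeta^{-2})$ rollouts of $\mu$ up to independent copies of $\tau$, using a fresh logged successor at every step. With probability $1-o(1)$, their total length is $N^{o(1)}$. A real rollout enters $E$ with probability at most $Hd_P^\mu(E)=o(1)$. The replayed rollouts can therefore be coupled to agree with independent real ones with probability $1-o(1)$. Averaging $r(z_\tau)$ estimates $J_P(\mu)$ within $\zeta$ with probability at least $2/3$. Comparing the estimate with $M_B+\zeta$ gives margin $2\zeta$, and $\zeta$ is arbitrary. ∎

## 8 Conclusions

We have determined the limit of what polynomially sublinear baseline data can add to a simulator. The margin falls to $\exp(-\Theta(\sqrt{1-\gamma}/\eta))$ and stays there until the number of trajectories is nearly linear in the number of pairs. The lower bound allows complete trajectories, an exactly known baseline return and arbitrary output policies.

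The result concerns exponents, and the factor $(kH)^{O(k)}$ in Theorem 3 is too large for practical use at high orders. Open directions are 1) making this factor polynomial in $H$ uniformly in $k$, 2) finding the constant in the exponent of the floor, 3) treating error bounds that hold only on average, and 4) extending the guarantee to risk-sensitive criteria.
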